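# A SHORT PROOF OF STAR-CONVEXITY IN NON-NEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-negative matrix factorization (NMF) has a non-convex loss that nevertheless looks convex along typical straight lines. Bjorck et al. made this precise in a model with a planted solution, using concentration inequalities for polynomials in random matrices. We give a short proof of their theorem from the scalar Bernstein inequality. Along a line the loss is a quartic, so it suffices to control its value at five points, and each value is controlled by averaging first over rows and then over columns. A single argument covers random endpoints, the planted endpoint and unobserved data. It also removes the assumption on the rank and improves the failure probability from $\exp(-\Omega(n^{1/3}))$ to $\exp(-\Omega(n))$.

## 1 INTRODUCTION

Non-negative matrix factorization (NMF) approximates a data matrix by a product of two matrices with non-negative entries (Lee and Seung, 1999). The problem is NP-hard (Vavasis, 2009), but local search usually does well on it. In *Star-Convexity in Non-Negative Matrix Factorization*, Bjorck et al. (2021) offer a geometric explanation. Their main theorem says that, for a random planted instance, the loss is with high probability convex between two random points, and also between a random point and the planted solution.

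Their proof expands the second derivative of the loss into traces of products of random matrices. It sorts these by which factors can be centered and bounds them with a theorem of Meckes and Szarek (2012). Unobserved data needs a further argument, based on bounds for the individual entries.

We apply concentration to the loss itself and differentiate only its expectation. The advantage is that the loss, unlike its second derivative, is a sum of squares. The tail of each square is controlled by its mean, and this property survives addition however dependent the summands are. No trace expansion, truncation or random matrix theory is then needed. The proof consists of one second-moment calculation and two applications of Bernstein's inequality.

## 2 NMF AND CONVEXITY ALONG LINES

Given $\mathbf X\in\mathbb R^{n\times m}$, NMF seeks $\mathbf U\in\mathbb R_+^{n\times r}$ and $\mathbf V\in\mathbb R_+^{r\times m}$ that minimize

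$$\ell(\mathbf U,\mathbf V)=\frac12\sum_{i,j}\omega_{ij}\big([\mathbf{UV}]_{ij}-\mathbf X_{ij}\big)^2. \tag{1}$$

Here $\omega_{ij}\in\{0,1\}$ records whether entry $(i,j)$ is observed. With complete data the loss is $\frac12\|\mathbf{UV}-\mathbf X\|_F^2$.

**Definition 1.** *A function $f$ is **convex on the line** through $\mathbf a$ and $\mathbf b$ if $t\mapsto f\big(\frac{1-t}2\mathbf a+\frac{1+t}2\mathbf b\big)$ is convex on $\mathbb R$.*

This includes convexity on the segment from $\mathbf a$ to $\mathbf b$. Convexity on every line through a minimizer would give star-convexity. The typical-case version studied by Bjorck et al. asks for it only from a random starting point, with high probability.

## 3 PROVING CONVEXITY ALONG TYPICAL LINES

We use the following planted model, in which $n,m,r$ are arbitrary positive integers.

**Assumption 1.** *The entries of $\mathbf U_1,\mathbf U_2,\mathbf U^*\in\mathbb R^{n\times r}$ and $\mathbf V_1,\mathbf V_2,\mathbf V^*\in\mathbb R^{r\times m}$ are independent copies of a non-negative, non-constant random variable $\xi$. This variable is sub-Gaussian, meaning that $\mathbb E\,e^{\xi^2/s}<\infty$ for some $s>0$. The data matrix is $\mathbf X=\mathbf U^*\mathbf V^*$. The $\omega_{ij}$ are Bernoulli variables with mean $p\in(0,1]$, independent of each other and of the matrices.*

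**Theorem 1.** *(**Main**) Under Assumption 1 there is a constant $c>0$, depending only on the distribution of $\xi$, such that with probability at least*

$$1-20\exp\big(-c\,p^2\min(n,m)\big)$$

*the loss in equation 1 is convex on the line through $(\mathbf U_1,\mathbf V_1)$ and $(\mathbf U_2,\mathbf V_2)$. The same bound holds for the line through $(\mathbf U_1,\mathbf V_1)$ and $(\mathbf U^*,\mathbf V^*)$.*

This contains every case of Theorem 1 of Bjorck et al. Their $\xi$ is continuous, hence non-constant. It is either bounded or a 1-Lipschitz function of a Gaussian, hence sub-Gaussian. They take $p$ constant, $m\asymp n$ and $r\asymp n^\gamma$ with $\gamma\in[1/2,1]$. In that regime our failure probability is at most $20e^{-c'n}$. This implies their bound $c_1\exp(-c_2n^{1/3})$ for complete data ($p=1$) and their bound $c_1\exp(-c_2r^{1/3})$ for unobserved data.

### 3.1 PROOF STRATEGY

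The argument has three steps, carried out in full in Appendices A and B. Let $L(t)$ be the normalized loss along the line, and let $\mu$ and $\sigma^2$ be the mean and variance of $\xi$. Both are positive by Assumption 1.

**The expected loss** A scalar calculation gives $(\mathbb EL)''(t)\geqslant3\sigma^4t^2+2\mu^2\sigma^2$. Thus $\mathbb EL$ is a convex quartic, and so is every quartic close to it.

**Concentration at one point** Fix $t$. Given the $\mathbf V$-matrices, $L(t)$ is an average of $n$ independent row contributions. Its conditional mean is in turn an average of $m$ independent column contributions. Bernstein's inequality applies to each average.

**From five points to the line** A quartic is determined by five values. If $L$ is close to $\mathbb EL$ at five points, then their coefficients are close, and $L$ is convex.

## 4 IMPLICATIONS

**Small ranks** Bjorck et al. observe convexity on real datasets with ranks as small as 3, far below their range $r\gtrsim\sqrt n$. Theorem 1 shows that the planted model predicts convexity at every rank.

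**The exponent** For fixed $r$ and $m\asymp n$, the order $n$ in the exponent cannot be improved in general. Take $\xi$ half-normal and $p=1$. With probability $e^{-Cr(n+m)}$, for a constant $C$, all entries of $\mathbf U_1,\mathbf V^*$ lie in $[1,2]$ and all entries of $\mathbf V_1,\mathbf U^*$ lie in $[0,0.01]$. Each entry of $\mathbf{UV}-\mathbf X$ then has absolute value at most $0.02r$ at both $(\mathbf U_1,\mathbf V_1)$ and $(\mathbf U^*,\mathbf V^*)$, but at least $0.23r$ at their midpoint. Convexity therefore fails.

**The role of non-negativity** The proof uses non-negativity only through $\mu\neq0$. On the line to the planted solution this is the only source of expected curvature at the midpoint, since there $(\mathbb EL)''(0)=2\mu^2\sigma^2$.

Keeping this term also closes a gap in the original argument for that line. Fact 10 of Bjorck et al. assigns the mean $2rmn\sigma^4$ to

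$$\big\langle\mathbf U_2\mathbf V_2-\mathbf U^*\mathbf V^*,\ (\mathbf U^*-\mathbf U_2)(\mathbf V^*-\mathbf V_2)\big\rangle.$$

Exchanging the two points reverses the sign of this expression, so its mean is $0$. Their argument discards the terms containing $\mu$. With the corrected mean, both sides of their equation 10 then equal $48(rmn\sigma^4)^2$, which leaves no room for fluctuations. Their statement remains true, by Theorem 1.

## 5 RELATED WORK

The model and the original theorem are due to Bjorck et al. (2021), and theirs is the only earlier proof we know. Our comparisons and numbering refer to the manuscript named in the introduction. From it we keep the plan of comparing with an expectation, the observation that the loss is quartic, and the discriminant test for its second derivative. Their Appendix D.5 also uses interpolation, from three values of the second derivative, to handle the random observations. We apply that device to the loss and to all of the randomness at once.

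Our concentration step borrows from randomized trace estimation. Avron and Toledo (2011) proved relative-error bounds for averages of positive semidefinite (psd) quadratic forms. Roosta-Khorasani and Ascher (2015) removed the rank dependence for sign vectors by using convexity to reduce to a single square, and Meyer et al. (2021, Lemma 2) give a bound for centered sub-Gaussian vectors. Lemma 1 below is the same reduction for uncentered vectors, and we claim no novelty for it. Conditioning on one sample at a time is likewise standard in the theory of U-statistics. Our contribution is to reduce the NMF theorem to these elementary steps.

## 6 CONCLUSIONS

Typical-case star-convexity of planted NMF follows from two facts: the expected loss along the line is a quartic with positive curvature, and the loss concentrates at each point. This shortens the proof, treats complete and incomplete data together, and gives an exponentially small failure probability at every rank.

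## A PROOFS

### A.1 NOTATION

Let $(\mathbf U',\mathbf V')$ be the second point on the line. Put $\kappa=0$ if it is $(\mathbf U_2,\mathbf V_2)$ and $\kappa=1$ if it is $(\mathbf U^*,\mathbf V^*)$. Define

$$\mathbf U(t)=\tfrac{1-t}2\mathbf U_1+\tfrac{1+t}2\mathbf U',\qquad \mathbf V(t)=\tfrac{1-t}2\mathbf V_1+\tfrac{1+t}2\mathbf V',$$

$$\mathbf R(t)=\mathbf U(t)\mathbf V(t)-\mathbf U^*\mathbf V^*,\qquad L(t)=\frac1{pnmr}\sum_{i,j}\omega_{ij}\mathbf R_{ij}(t)^2,\qquad g(t)=\mathbb EL(t).$$

Then $L$ is a positive multiple of the loss along the line, and it is a polynomial of degree at most four. We first deduce the theorem from Fact 1 (concentration) and Fact 2 (expectation), and then prove both facts.

### A.2 PROVING CONVEXITY FROM FIVE VALUES

**Proof of Theorem 1.** Among polynomials of degree at most four, consider those whose second derivative $a_2t^2+a_1t+a_0$ satisfies $a_2>0$ and $a_1^2<4a_0a_2$. They form an open set, and each is convex on $\mathbb R$. By Fact 2, $g$ lies in this set and depends only on $\mu,\sigma,\kappa$.

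The values at $t=0,\pm1,\pm2$ are linear coordinates on the space of polynomials of degree at most four. Hence there is an $\epsilon\in(0,1]$, depending only on $\mu$ and $\sigma$, such that $L$ lies in the open set whenever

$$|L(t)-g(t)|\leqslant3\epsilon\,g(t)\qquad\text{for }t=0,\pm1,\pm2.$$

By Fact 1 and a union bound over the five points, this condition fails with probability at most $20\exp(-c'\epsilon^2p^2\min(n,m))$. ∎

### A.3 CONCENTRATION

We use the norm $\|Y\|_{\psi_1}=\inf\{s>0:\mathbb E\,e^{|Y|/s}\leqslant2\}$, which is monotone in $|Y|$, and two textbook inequalities from Vershynin (2018). In both, $C_0$ and $c_0$ are positive absolute constants.

**Sub-Gaussian sums** (Proposition 2.6.1 with Lemma 2.7.6). For independent centered sub-Gaussian variables $Z_k$,

$$\Big\|\Big(\sum_kZ_k\Big)^2\Big\|_{\psi_1}\leqslant C_0\sum_k\|Z_k^2\|_{\psi_1}. \tag{2}$$

**Bernstein's inequality** (Corollary 2.8.3, after centering). For iid $Y_1,\dots,Y_N$ with $\|Y_1\|_{\psi_1}\leqslant b$, and for $\delta\in(0,1]$,

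$$P\Big(\Big|\frac1N\sum_iY_i-\mathbb EY_1\Big|>\delta b\Big)\leqslant2e^{-c_0\delta^2N}. \tag{3}$$

**Lemma 1.** *There is a $K\geqslant1$, depending only on the distribution of $\xi$, with the following property. If $\mathbf x$ is a vector of independent copies of $\xi$ and $q$ is a psd quadratic form, then $\|q(\mathbf x)\|_{\psi_1}\leqslant K\,\mathbb Eq(\mathbf x)$.*

**Proof.** The form $q$ is a sum of squares of linear forms. By the triangle inequality it suffices to treat one square $Z^2$, where $Z=\mathbf w^T\mathbf x$. Since $Z^2\leqslant2(Z-\mathbb EZ)^2+2(\mathbb EZ)^2$, equation 2 gives

$$\|Z^2\|_{\psi_1}\leqslant2C_0\|(\xi-\mu)^2\|_{\psi_1}\|\mathbf w\|_2^2+\tfrac2{\ln2}(\mathbb EZ)^2.$$

As $\sigma>0$, the right side is at most a constant $K$ times $\sigma^2\|\mathbf w\|_2^2+(\mathbb EZ)^2=\mathbb EZ^2$. ∎

**Fact 1.** *There is a $c'>0$, depending only on the distribution of $\xi$, such that for each $t\in\mathbb R$ and $\epsilon\in(0,1]$,*

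$$P\big(|L(t)-g(t)|>3\epsilon\,g(t)\big)\leqslant4\exp\big(-c'\epsilon^2p^2\min(n,m)\big).$$

**Proof.** Fix $t$ and drop it from the notation. Let $\mathbf x_i\in\mathbb R^{3r}$ list the $i$-th rows of $\mathbf U_1,\mathbf U_2,\mathbf U^*$, and let $\mathbf y_j\in\mathbb R^{3r}$ list the $j$-th columns of $\mathbf V_1,\mathbf V_2,\mathbf V^*$. These vectors are independent, and $\mathbf R_{ij}=\mathbf x_i^T\mathbf M\mathbf y_j$ for a deterministic matrix $\mathbf M$ that does not depend on $i,j$.

*Rows.* Condition on all the $\mathbf y_j$. The row sums $Y_i=\sum_j\omega_{ij}(\mathbf x_i^T\mathbf M\mathbf y_j)^2$ are then iid. For the psd form $q(\mathbf x)=\sum_j(\mathbf x^T\mathbf M\mathbf y_j)^2$ we have $0\leqslant Y_i\leqslant q(\mathbf x_i)$ and $\mathbb EY_i=p\,\mathbb Eq(\mathbf x_i)$. Lemma 1 therefore gives $\|Y_i\|_{\psi_1}\leqslant(K/p)\,\mathbb EY_i$. By equation 3 with $\delta=\epsilon p/K$,

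$$|L-\bar L|\leqslant\epsilon\bar L,\qquad\text{where }\bar L=\mathbb E[L\mid\mathbf y_1,\dots,\mathbf y_m],$$

except with probability at most $2e^{-c_0\epsilon^2p^2n/K^2}$. This bound does not depend on the $\mathbf y_j$, so it also holds unconditionally.

*Columns.* We have $\bar L=\frac1m\sum_j\tilde q(\mathbf y_j)$ for the deterministic psd form $\tilde q(\mathbf y)=\frac1r\mathbb E(\mathbf x_1^T\mathbf M\mathbf y)^2$. The terms are iid with mean $g$, so their norm is at most $Kg$ by Lemma 1. By equation 3 with $\delta=\epsilon/K$,

$$|\bar L-g|\leqslant\epsilon g,$$

except with probability at most $2e^{-c_0\epsilon^2m/K^2}$.

When both estimates hold, $|L-g|\leqslant\epsilon(1+\epsilon)g+\epsilon g\leqslant3\epsilon g$. Take $c'=c_0/K^2$. ∎

## B ALGEBRAIC CALCULATION

**Fact 2.** *The polynomial $g$ depends only on $\mu,\sigma,\kappa$, and*

$$g''(t)=3\sigma^4t^2+2\mu^2\sigma^2+(1-\kappa)\sigma^4.$$

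**Proof.** Let $(u,u_*)$ be a pair of corresponding entries of $\mathbf U(t)$ and $\mathbf U^*$, and let $(v,v_*)$ be an independent copy of this pair. Each $\mathbf R_{ij}(t)$ is a sum of $r$ independent copies of $uv-u_*v_*$. These are centered, because all four variables have mean $\mu$. Hence

$$
\begin{aligned}
g(t)&=\mathbb E(uv-u_*v_*)^2=\big(\mathbb E[u^2]\big)^2-2\big(\mathbb E[uu_*]\big)^2+\big(\mathbb E[u_*^2]\big)^2\\
&=\Big(\mu^2+\sigma^2\,\frac{1+t^2}2\Big)^2-2\Big(\mu^2+\kappa\sigma^2\,\frac{1+t}2\Big)^2+(\mu^2+\sigma^2)^2.
\end{aligned}
$$

Differentiating twice and using $\kappa^2=\kappa$ gives the formula. ∎
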